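\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The breakdown threshold of adaptive precision\\ incomplete Cholesky factorization on sparse H-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive precision incomplete Cholesky factorization of Lister, Mary, and Scott has entrywise backward error at most a target $\eps$, provided that it runs to completion. We determine when completion is guaranteed for symmetric H-matrices with unit diagonal and at most $\Delta$ off-diagonal nonzeros per row, a class on which dropping alone never causes breakdown. We assume that the ordering is given, that stored entries are rounded to nearest, and that the arithmetic is otherwise exact. Let $u$ be the unit roundoff of the lowest storage precision. For fixed $\Delta\ge11$ and $\eps/u$ below an absolute constant, we prove that the worst-case breakdown threshold for the smallest eigenvalue of the comparison matrix is of order
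\[
u^2+\frac{u}{\sqrt{\log(u/\eps)}}.
\]
As $\eps\to0$ and then $\Delta\to\infty$, the threshold tends to $(u/(1+2u))^2$. Tightening the target accuracy therefore cannot make up for the lowest format. We also give M-matrices of order $n=1/\eps$ on which adaptive precision raises the number of factor entries from at most $5.5n$ to more than $n^2/8$, and the normwise backward error from at most $2\eps$ to at least $1/8$. Rounding the off-diagonal entries toward zero, with unrounded pivots, prevents breakdown on the whole class and prevents the additional fill on M-matrices.
\end{abstract}

\noindent\textbf{Key words.} sparse matrices, incomplete Cholesky factorization, adaptive precision, breakdown, H-matrices, stagnation, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08, 65F50, 65G50

\section{Introduction}

We consider incomplete Cholesky (IC) preconditioners $\Lh\Lh^T\approx A$ for a large sparse symmetric positive definite matrix $A\in\mathbb{R}^{n\times n}$. An IC factorization can break down on a nonpositive pivot. The classical existence theorems exclude this, in exact arithmetic and for every choice of dropped entries, when $A$ is an M-matrix \cite{mv77} or an H-matrix with positive diagonal \cite{man80}.

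Lister, Mary, and Scott \cite{lms26} have recently proposed an adaptive precision IC factorization (AP-IC). Given a target accuracy $\eps$, it stores each entry of $\Lh$ in the cheapest format whose rounding error perturbs the corresponding entry of $A$ by at most $\eps$. Rounding errors then obey the same bound as dropping errors, and the experiments in \cite{lms26} show substantial savings in storage. The error bound \cite[Thm.~5.1]{lms26} does not involve the storage formats, but it assumes that the algorithm completes, and it says nothing about the size of the factor. One would hope to strengthen it, at least for M-matrices and small $\eps$, to a guarantee that AP-IC completes and has about the fill of ordinary threshold-based IC.

Earlier analyses do not settle this question. Floating-point Cholesky factorization of a matrix with unit diagonal succeeds if the smallest eigenvalue exceeds about $n^2$ times the unit roundoff \cite[Chap.~10]{high02}. The same perturbation argument shows that AP-IC succeeds if this eigenvalue exceeds about $n\eps$, a condition that fails for large $n$. Scott and T\r{u}ma develop safeguards against breakdown in low precision \cite{st24}. They also give a backward error analysis that covers adaptive precision storage \cite{st26}, but it requires a sparsity pattern fixed in advance. Kulkarni, Demmel, and Grigori \cite{kdg26} prove error bounds for an adaptive precision complete Cholesky factorization, again on the condition that it succeeds.

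In this article, we show that the hoped-for guarantee is false, and we find the best guarantee of completion that is independent of $n$. The obstruction is stagnation. A fill entry that should decay slowly along a row is rounded back to its previous value at each step, so it never reaches the drop tolerance. This scalar effect is the deadband, or limit cycle, of recursive digital filters, where rounding toward zero is a standard remedy \cite{cmp76,jack79,kan73}. Our contribution is to determine how much harm it can do inside a factorization. Let $u$ be the unit roundoff of the lowest format, and suppose that entries are rounded to nearest and that $\eps/u$ is small. On symmetric H-matrices with unit diagonal and at most $\Delta$ off-diagonal nonzeros per row, for any fixed $\Delta\ge11$, the eigenvalue threshold for breakdown is of order $u^2+u/\sqrt{\log(u/\eps)}$. Band matrices attain the first term, and matrices built from expander graphs attain the second.

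Section~\ref{sec:main} recalls the algorithm, states the main theorem, and works out an example with dense fill. Sections~\ref{sec:band} and~\ref{sec:exp} prove the two lower bounds, and section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:rz} treats rounding toward zero, and section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the infinity norm, $J$ and $\one$ for the matrix and vector of ones, and $\log$ for the natural logarithm. Absolute values of matrices and inequalities between them are entrywise. A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries, that is, a symmetric nonsingular M-matrix. The \emph{degree} of a matrix is the largest number of off-diagonal nonzeros in a row.

\section{Adaptive precision IC and its breakdown threshold}\label{sec:main}

\subsection{Algorithm}

The storage formats are binary floating-point formats with unit roundoffs $\tau_1<\dots<\tau_{p-1}=u\le1/4$, and $\fl_\tau$ denotes rounding to nearest, with any rule for ties. Dropping is represented by $\tau_p=1$ and $\fl_1=0$. For $k=1,\dots,n$, AP-IC \cite[Alg.~5.1]{lms26} computes
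\begin{align*}
\ell_{kk}&=\Big(a_{kk}-\sum_{j<k}\lh_{kj}^{\,2}\Big)^{1/2},
&\lh_{kk}&=\fl_\tau(\ell_{kk})\quad\text{with }(2\tau+\tau^2)\,\ell_{kk}^2\le\eps,\\
\ell_{ik}&=\Big(a_{ik}-\sum_{j<k}\lh_{ij}\lh_{kj}\Big)\Big/\lh_{kk},
&\lh_{ik}&=\fl_\tau(\ell_{ik})\quad\text{with }\tau\,|\ell_{ik}|\,\lh_{kk}\le\eps\qquad(i>k).
\end{align*}
In each case $\tau$ is the largest of $\tau_1,\dots,\tau_p$ that satisfies the condition. If none does, the entry is not rounded. Our $\eps$ is the absolute tolerance $\eps_a$ of \cite{lms26}, and we assume $0<\eps<u$. The algorithm \emph{breaks down} if a radicand is nonpositive or a stored pivot is zero.

To isolate the effect of storage, we take all other arithmetic to be exact and the exponent range to be unbounded. The ordering of $A$ is part of the input. Our results hold for every list of formats with the given value of $u$. By \emph{threshold IC} we mean the same algorithm with no rounding, so that it only drops the off-diagonal entries with $|\ell_{ik}|\lh_{kk}\le\eps$.

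We will use three elementary facts. First, in all completed columns the error $E=\Lh\Lh^T-A$ satisfies
\begin{equation}\label{eq:E}
e_{kk}=\lh_{kk}^{\,2}-\ell_{kk}^2,\qquad e_{ik}=\lh_{kk}(\lh_{ik}-\ell_{ik})\quad(i>k),\qquad |E|\le\eps J.
\end{equation}
This is \cite[Thm.~5.1]{lms26} in exact arithmetic. Second, the radicand at step $k$ is the last pivot in the exact elimination of $A_k+E_k$, where $A_k$ is the leading $k\times k$ block of $A$ and $E_k$ holds the errors made so far in this block. Hence
\begin{equation}\label{eq:safe}
\text{step $k$ does not break down if }\lmin(A_k)-\|E_k\|_2>\eps.
\end{equation}
Third, if the off-diagonal entries of $A$ are nonpositive, then by induction so are those of $\Lh$, and
\begin{equation}\label{eq:sign}
|\ell_{ik}|\,\lh_{kk}=|a_{ik}|+\sum_{j<k}|\lh_{ij}|\,|\lh_{kj}|\qquad(i>k).
\end{equation}

Throughout, we set
\[
\theta=\frac{u}{1+2u},\qquad t=\log\frac{u}{\eps}.
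\]

\begin{lemma}\label{lem:round}
\leavevmode
\begin{enumerate}
\item[(i)] $(1-\theta)|\fl_\tau(x)|\le|x|$ for every real $x$ and every storage format.
\item[(ii)] If $y>0$ is representable in precision $u$ and $(1-u/2)y<x\le y$, then $\fl_u(x)=y$.
\item[(iii)] If $y=(1+2u)2^e$ with $e\in\mathbb{Z}$ and $(1-\theta)y<x\le y$, then $\fl_u(x)=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In precision $\tau\le u$, a representable $y\in(2^e,2^{e+1}]$ has predecessor $y-2\tau2^e$. The midpoint of the two lies at relative distance $\tau2^e/y$ below $y$. This distance is at least $\tau/2$ and at most $\tau/(1+2\tau)\le\theta$, and its maximum is attained at $y=(1+2\tau)2^e$. For dropping, (i) is trivial.
\end{proof}

\subsection{Main result}

Let $A$ be symmetric with unit diagonal. Its comparison matrix is $I-|I-A|$, and we write $\lambda(A)$ for the smallest eigenvalue of that matrix. Then $A$ is an H-matrix if and only if $\lambda(A)>0$, in which case $\lmin(A)\ge\lambda(A)$ and $\kappa_2(A)\le2/\lambda(A)$. For a Stieltjes matrix, $\lambda(A)=\lmin(A)$. Let $\mathcal{H}_\Delta$ be the set of symmetric H-matrices, of any order, with unit diagonal and degree at most $\Delta$. We define the \emph{breakdown threshold}
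\[
\lambda_*=\sup\{\lambda(A):\ A\in\mathcal{H}_\Delta\text{ and AP-IC breaks down on }A\},
\]
with $\lambda_*=0$ if the set is empty.

\begin{theorem}\label{thm:main}
There are absolute constants $c,t_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\Delta\ge11$ and $t\ge t_0$, then
\[
c\Big(u^2+\frac{u}{\sqrt t}\Big)\le\lambda_*\le4u^2+9u\sqrt{\frac{\log(2\Delta+2)}{t}}.
\]
The upper bound holds for all $\Delta\ge1$ and $t>0$.
\item[(b)] For fixed $u$ and $\Delta\ge4$,
\[
\frac{\Delta-3}{\Delta+7}\,\theta^2\le\liminf_{\eps\to0}\lambda_*\le\limsup_{\eps\to0}\lambda_*\le\theta^2.
\]
\end{enumerate}
Both lower bounds hold even if the class is restricted to Stieltjes matrices.
\end{theorem}

For comparison, IC with all retained entries stored in a single precision $\tau$ completes whenever $\lambda(A)\ge4\tau$ (Remark~\ref{rem:uniform}). Storing everything in the lowest format is therefore safe for $\lambda(A)\ge4u$. By part~(a), all the higher formats together improve on this guarantee only by a factor of order $\min(1/u,\sqrt{\log(u/\eps)})$.

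The lowest format in \cite{lms26} is rp16, for which $u=2^{-8}$ and $\theta^2=258^{-2}\approx1.5\times10^{-5}$. By part~(b), for every sufficiently small $\eps$ there are Stieltjes matrices of bounded degree with $\kappa_2(A)<1.4\times10^5$ on which AP-IC breaks down. The significands of the two common 8-bit formats have $u=2^{-4}$ and $u=2^{-3}$, which give $\theta^2=1/324$ and $1/100$.

\subsection{Worked example}

Stagnation can do harm without causing breakdown. In the next example, the off-diagonal entries of the computed factor are known in closed form.

\begin{theorem}\label{thm:comb}
Let $u\le1/8$, let $\eps\le u/16$ be a power of two, and put $n=1/\eps$. There is a Stieltjes matrix $A$ of order $n$ and degree $3$, with $\|A\|\le4$ and $\kappa_2(A)\le80/u^2$, on which threshold IC and AP-IC both complete. Their factors $\Lt$ and $\Lh$ satisfy
\[
\operatorname{nnz}(\Lt)\le5.5\,n,\quad\|A-\Lt\Lt^T\|\le2\eps,
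\qquad
\operatorname{nnz}(\Lh)>n^2/8,\quad\|A-\Lh\Lh^T\|\ge1/8.
\]
\end{theorem}

\begin{proof}
Let $m=n/2$, $\rho=1-u/4$, and $w=(1+2u)\eps$. Let $F$ be the $m\times m$ lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-\rho$, and take
\[
A=\begin{pmatrix}FF^T&-wI\\-wI&I\end{pmatrix}.
\]
Then $\|A\|\le(1+\rho)^2+w\le4$. Since $\sigma_{\min}(F)\ge u/4$, for $x=(x_1,x_2)$ we have
\[
x^TAx\ge(u^2/16-2w^2)\|x_1\|_2^2+\tfrac12\|x_2\|_2^2\ge(u^2/20)\|x\|_2^2.
\]
The entries $1$ and $-\rho$ are stored exactly, because $\eps/\rho\le u/4$. So $F$ is the leading block of both factors. In row $m+i$, the first nonzero is $-w$, in column $i$. Up to column $m$, each subsequent entry is computed as $\rho$ times the stored entry to its left.

In threshold IC, such a row keeps at most eight entries in the first $m$ columns, since $w\rho^8<\eps$. The entries dropped in the $(2,1)$ block lie on a single diagonal. In the trailing block, the off-diagonal updates in any row sum to at most $2(7+\dots+1)w^2\le\eps$, so they are all dropped. Thus $\Lt$ has at most $11m$ nonzeros and its error is at most $2\eps$.

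In AP-IC we have $\eps<\rho w<w\le\eps/u$, so precision $u$ is selected, and $\fl_u(\rho w)=w$ by Lemma~\ref{lem:round}. Hence $\lh_{m+i,k}=-w$ for all $i\le k\le m$, which gives more than $m^2/2$ nonzeros. The updates to the trailing block are at most $mw^2\le\eps$. All of its off-diagonal entries are therefore dropped, and its radicands are at least $1-\eps$. The off-diagonal errors in the first row of that block sum to $w^2m(m-1)/2=(1+2u)^2(1-2\eps)/8\ge1/8$.
\end{proof}

With rp16 and $\eps=2^{-12}$, the matrix has order $4096$ and condition number below $5.3\times10^6$. Threshold IC stores at most $22{,}528$ entries, and AP-IC stores $2{,}104{,}319$. For these parameters, every operation of AP-IC in the first $m$ columns is exact in fp64, so the dense fill does not depend on our assumption of exact arithmetic. The example also shows that the normwise bound $\|E\|\le n\eps$ implied by \eqref{eq:E} is attained to within a factor $8$, on a matrix for which dropping alone gives $\|E\|\le2\eps$.

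\section{A lower bound from band matrices}\label{sec:band}

\subsection{Reduction to unit diagonal}

The following device lets us construct matrices with a general diagonal and then pass to $\mathcal{H}_\Delta$.

\begin{lemma}\label{lem:pad}
Let $A$ be a Stieltjes matrix of order $n$ and degree $\Delta$, with $1-\gamma\le a_{ii}\le1$ and $\lmin(A)\ge\lambda$, where $0<\lambda\le1/2$. Put
\[
A'=\begin{pmatrix}I&-\Gamma\\-\Gamma&A+\Gamma^2\end{pmatrix},\qquad\Gamma=\diag\big(\sqrt{1-a_{ii}}\big).
\]
Then $A'$ is a Stieltjes matrix in $\mathcal{H}_{\Delta+1}$ with $\lambda(A')\ge\lambda/(1+2\gamma)$. After $n$ steps on $A'$, AP-IC proceeds as it would on $A+D$, where $D$ is diagonal, $|d_{ii}|\le2\eps$, and $d_{ii}$ depends on $A$ only through $a_{ii}$.
\end{lemma}

\begin{proof}
For $\lambda'=\lambda/(1+2\gamma)$, the Schur complement of the leading block of $A'-\lambda'I$ is $A-\lambda'I-\lambda'\Gamma^2/(1-\lambda')$, which is positive semidefinite. The first $n$ steps have pivots $1$ and replace $\Gamma$ by a diagonal matrix $\widehat\Gamma$ with $0\le\widehat\Gamma\le I$ and $|\Gamma-\widehat\Gamma|\le\eps I$. Take $D=\Gamma^2-\widehat\Gamma^2$.
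\end{proof}

We call the run on $A+D$ the \emph{padded run} on $A$. For such a run we still write $E=\Lh\Lh^T-A$. The only change to \eqref{eq:E}--\eqref{eq:sign} is that $e_{kk}$ now includes $d_{kk}$, so that $|e_{kk}|\le3\eps$.

\subsection{Construction and analysis}

By Lemma~\ref{lem:round}(iii), rounding can cancel a relative decay of almost $\theta$ per step. Spreading the subdiagonal of the factor over a wide band gives this rate of decay with a smallest eigenvalue close to $\theta^2$.

\begin{theorem}\label{thm:band}
Let $q\ge1$ be an integer, let $0<g<\theta$, and suppose that $\eps\le10^{-4}g^2(\theta-g)^2/q^3$. Then AP-IC breaks down on a Stieltjes matrix $A'\in\mathcal{H}_{2q+2}$ with $\lambda(A')\ge g^2q/(q+5)$.
\end{theorem}

\begin{proof}
Choose $e\in\mathbb{Z}$ with $\eps\le0.6(1+u)2^e<2\eps$ and put $w=(1+2u)2^e$. Then $w\le4\eps\le\eps/u$. We claim that
\begin{equation}\label{eq:stick}
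0.6\le\lh_{kk}\le1\quad\text{and}\quad|\ell_{ik}|>(1-\theta)w
\qquad\Longrightarrow\qquad|\lh_{ik}|\ge w.
\end{equation}
Since $(1-\theta)w=(1+u)2^e$, such an entry is not dropped. If $|\ell_{ik}|\ge w$, the claim holds because $w$ is representable in every format and rounding is monotone. Otherwise precision $u$ is selected, and Lemma~\ref{lem:round}(iii) applies.

Take $m>2/w^2$, let $S$ be the $m\times m$ lower shift matrix, and let $v\in\mathbb{R}^m$ be the indicator vector of the first $q$ indices. With $\rho=1-g$ and $\nu=\sqrt{q/(q+1)}$, define
\[
F=\nu\Big(I-\frac{\rho}{q}\sum_{j=1}^qS^j\Big),\qquad
A=\begin{pmatrix}FF^T&-wv\\-wv^T&1\end{pmatrix}.
\]
The diagonal entries of $A$ lie in $[\nu^2,1]$. The off-diagonal entries of $FF^T$ within its band are at most $\nu^2(-\rho/q+(q-1)\rho^2/q^2)<0$. Since $\sigma_{\min}(F)\ge\nu g$,
\[
\lmin(A)\ge\nu^2g^2-4\eps\sqrt q\ge\frac{g^2q}{q+2}.
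\]
Lemma~\ref{lem:pad} with $\gamma=1/(q+1)$ gives a matrix $A'$ with the stated degree and eigenvalue bound. It remains to show that the padded run on $A$ breaks down.

In the leading $m\times m$ block there is no fill outside the band, so the error there has $2$-norm at most $(2q+3)\eps\le5q\eps$. By \eqref{eq:safe}, the first $m$ steps succeed. Let $\Lh_{11}$ be the leading block of the factor and let $X=F^{-1}\Lh_{11}$. Then
\[
\|XX^T-I\|_2\le\xi:=10q\eps/g^2<1.
\]
The diagonal entries of the triangular matrix $X$ are positive and are its eigenvalues, so $x_{kk}\ge\sigma_{\min}(X)\ge\sqrt{1-\xi}$. Each column of $X-I$ therefore has squared $2$-norm at most $2+\xi-2\sqrt{1-\xi}\le3\xi$. The rows of $F$ have $2$-norm at most $1$, and so every entry of $\Lh_{11}-F=F(X-I)$ has magnitude at most
\[
\varphi:=\sqrt{3\xi}\le0.06\,(\theta-g)/q.
\]
As $1/\sqrt2\le\nu\le1-1/(4q)$, it follows that $0.6\le\lh_{kk}\le1$ for $k\le m$. Moreover,
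\begin{equation}\label{eq:ratio}
\frac{1}{\lh_{kk}}\sum_{j<k}|\lh_{kj}|\ge\frac{\nu\rho-q\varphi}{\nu+\varphi}\ge\rho-3q\varphi>1-\theta\qquad(q<k\le m).
\end{equation}

Now consider the last row. For $k\le q$, \eqref{eq:sign} gives $|\ell_{m+1,k}|\ge w$. For $k>q$, if all earlier stored entries of the row have magnitude at least $w$, then \eqref{eq:sign} and \eqref{eq:ratio} give $|\ell_{m+1,k}|>(1-\theta)w$. By \eqref{eq:stick} and induction, $|\lh_{m+1,k}|\ge w$ for all $k\le m$. The last radicand is at most $1+2\eps-mw^2<0$.
\end{proof}

\section{A lower bound from expander graphs}\label{sec:exp}

The matrices of Theorem~\ref{thm:band} have smallest eigenvalue of order $u^2$ at best, and order about $\eps^{-2}$. When $t\ll u^{-2}$, breakdown occurs on matrices that are both better conditioned and smaller.

\begin{theorem}\label{thm:exp}
There are absolute constants $c_1,t_1>0$ such that, if $t_1\le t\le c_1/u^2$, then AP-IC breaks down on a Stieltjes matrix $A'\in\mathcal{H}_{11}$ of order at most $u/\eps$ with $\lambda(A')\ge c_1u/\sqrt t$.
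\end{theorem}

The idea is to eliminate an expander first. Because its random walk mixes in $O(t)$ steps, this spreads a sparse coupling over so many entries that most of them qualify for the lowest format. These entries then stagnate along chains of length about $\sqrt t$, and the resulting errors all have the same sign.

\subsection{Construction}

Replacing $(A,\eps)$ by $(4A,4\eps)$ doubles $\Lh$ and changes nothing else. We may therefore work with the padded run on a matrix $A$ whose diagonal entries are at most $4$, and apply Lemma~\ref{lem:pad} to $A/4$ with target $\eps/4$ at the end. This changes $t$ by $\log4$ and loses at most a factor $12$ in the eigenvalue.

Let $\eta>0$ be a small absolute constant. All constants in $O(\cdot)$ below are absolute and independent of $\eta$, and $t_1$ is taken sufficiently large in terms of $\eta$. Set
\[
\mu=\frac\eta t,\quad h=\Big\lceil\frac{\sqrt t}{\eta}\Big\rceil,\quad
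\sigma=\frac\eta h,\quad\alpha=\sqrt{\sigma\mu},\quad b=\frac\mu\alpha,\quad
\rho=1-\frac u4,\quad\lambda=u\sigma.
\]
Choose a perfect square $N\in[2\sigma e^t,8\sigma e^t]$ and put $s=\sigma/N$. Taking $c_1$ small enough in terms of $\eta$, we have
\begin{equation}\label{eq:par1}
uh\le\eta,\qquad1\le\alpha^2h^3=\eta\mu h^2\le4,\qquad\alpha h\le1,\qquad b\le1,\qquad\log N\le t.
\end{equation}
Here we used $b^2=\mu h/\eta\le4/(\eta^2h)$. These relations and the choice of $N$ give
\begin{equation}\label{eq:par2}
\frac{\eps}{8u}\le s\le\frac{\eps}{2u},\qquad
2\lambda\le\eps N\le8\lambda\le8\eta^3\mu\le8\eta^3\alpha.
\end{equation}

We use the theorem of Gabber and Galil \cite{gg81}, in the form \cite[Thm.~8.2]{hlw06}: for every perfect square $N$ there is an $8$-regular multigraph on $N$ vertices whose adjacency matrix $B$ has second largest eigenvalue at most $5\sqrt2$. Thus $P=(I+B/8)/2$ is symmetric and stochastic, has degree at most $8$, and satisfies $\|P-J/N\|_2\le0.95$.

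The unknowns of $A$ form three groups, eliminated in the following order.
\begin{enumerate}
\item The \emph{core} $R$ has $N$ vertices and diagonal block $A_{RR}=(1+\mu)I-P$.
\item For $j=1,\dots,N$, \emph{chain} $j$ has vertices $(j,1),\dots,(j,h)$ and diagonal block $FF^T+c_{jj}e_1e_1^T$. Here $F$ is the $h\times h$ lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-\rho$. The \emph{start} $(j,1)$ is coupled to core vertex $j$ by the entry $-\alpha$.
\item There are $N$ \emph{terminals}. The $j$th is coupled to core vertex $j$ by the entry $-\alpha$.
\end{enumerate}
There are no other off-diagonal nonzeros. The starts and terminals are called \emph{ports}, and are numbered $1,\dots,2N$ in order of elimination.

We define $c_{jj}$ recursively as the sum of the squares of the entries of $\Lh$ to the left of the diagonal in row $(j,1)$. These entries do not depend on the diagonal entry of that row or of any later row, so the definition is not circular. The diagonal entries of the terminals do not affect the earlier columns either, and we choose them in Step~3 below.

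\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Step 1: the core.}
We have $A_{RR}^{-1}=\sum_{k\ge0}(1+\mu)^{-k-1}P^k$. Hence $\|A_{RR}^{-1}\|=1/\mu$ and
\[
\Big\|A_{RR}^{-1}-\frac{J}{\mu N}\Big\|\le\sum_{k\ge0}\min\big(2,\sqrt N\,0.95^k\big)=O(t)=O(\eta/\mu).
\]
Every $N\times N$ block of $E$ has $1$-norm and infinity norm at most $3\eps N$, which by \eqref{eq:par2} is both $O(\eta\mu)$ and $O(\eta\alpha)$. In particular, \eqref{eq:safe} shows that the core is eliminated without breakdown.

Let $Z\ge0$ be the $2N\times2N$ Gram matrix of the port rows of $\Lh$, restricted to the core columns. If each of $X$ and $Y$ is either the set of starts or the set of terminals, then
\[
Z_{XY}=(\alpha I-E_{XR})(A_{RR}+E_{RR})^{-1}(\alpha I-E_{YR})^T.
\]
Since $\alpha^2/(\mu N)=s$, a Neumann series gives
\begin{equation}\label{eq:Z}
\|Z-sJ\|=O(\eta\sigma),\qquad\text{and so}\qquad\|Z\|\le3\sigma.
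\end{equation}
By symmetry, the same bounds hold in the $1$-norm.

\emph{Step 2: the chains.}
Row $(j,k+1)$ of $\Lh$ has a single off-diagonal nonzero, in column $(j,k)$. Call its magnitude $m_k$, and let $p_k$ be the stored pivot at $(j,k)$. By \eqref{eq:E} and the choice of $c_{jj}$,
\[
p_1^2=1+O(\eps),\qquad m_kp_k=\rho+O(\eps),\qquad p_{k+1}^2=1+\rho^2-m_k^2+O(\eps).
\]
Thus $|p_{k+1}^2-1|\le|p_k^2-1|+O(\eps)$ as long as $p_k\ge\rho$. The ratio $h\eps/u=he^{-t}$ is as small as we wish, so induction gives $p_k=1+O(h\eps)$ and $m_k=\rho+O(h\eps)$. There is no breakdown in the chain, and
\begin{equation}\label{eq:rho}
u/5\le1-m_k/p_{k+1}\le u/3.
\end{equation}

For a port $i>j$, let $y_{ij}^{(k)}$ be the magnitude of the entry of $\Lh$ in the row of port $i$ and column $(j,k)$. By \eqref{eq:sign}, $y_{ij}^{(1)}$ is the stored value of $c_{ij}/p_1$, where
\begin{equation}\label{eq:c}
c_{ij}=z_{ij}+\sum_{j'<j}\sum_{k=1}^hy_{ij'}^{(k)}y_{jj'}^{(k)},
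\end{equation}
and $y_{ij}^{(k+1)}$ is the stored value of $y_{ij}^{(k)}m_k/p_{k+1}$. Formula \eqref{eq:c} also holds for $i=j$. Since $uh\le\eta$, we have $y_{ij}^{(k)}\le(1+u)^hc_{ij}/p_1\le2c_{ij}$.

Let $C_j$ be the $2N\times2N$ matrix with entries $c_{ij'}$ for $j'\le j$ and $i\ge j'$, and zeros elsewhere. Then $C_0=0$ and
\[
0\le C_j\le Z+4h\,C_{j-1}C_{j-1}^T.
\]
As $4h(4\sigma)^2=64\eta\sigma\le\sigma$, induction and \eqref{eq:Z} show that the $1$-norm and infinity norm of $C_j$ are at most $4\sigma$. In particular $c_{jj}\le4\sigma$, so each diagonal entry defined by the recursion is at most $4$, as required. The double sum in \eqref{eq:c}, summed over $i$, is at most $64\eta\sigma$. Together with \eqref{eq:Z} this gives
\[
\sum_{i>N}|c_{ij}-s|=O(\eta\sigma)=O(\eta sN)\qquad(1\le j\le N).
\]

Call a pair consisting of a terminal $i$ and a chain $j$ \emph{good} if $|c_{ij}-s|\le s/2$. For each chain, all but $O(\eta N)$ terminals form a good pair with it. For a good pair, \eqref{eq:par2} gives $\eps/(16u)\le c_{ij}\le3\eps/(4u)$. Since $u\le\eta$, both $c_{ij}$ and $y_{ij}^{(1)}m_k=c_{ij}(1+O(u))$ lie in $(\eps,\eps/u]$, the range in which precision $u$ is selected. By \eqref{eq:rho} and Lemma~\ref{lem:round}(ii), $y_{ij}^{(k)}=y_{ij}^{(1)}$ for all $k$. Hence \eqref{eq:E} gives, for every good pair,
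\begin{equation}\label{eq:gain}
e_{i,(j,k+1)}=-(p_{k+1}-m_k)\,y_{ij}^{(1)}\le-us/11\qquad(1\le k<h).
\end{equation}

\emph{Step 3: the smallest eigenvalue.}
We construct a positive vector $x$ with $Ax=\lambda x$ whose terminal entries all equal $b$. Put $H_j=FF^T+c_{jj}e_1e_1^T-\lambda I$. The entries of $(FF^T)^{-1}$ lie in $[0,h]$, and
\[
\big((FF^T)^{-1}e_1\big)_k=\sum_{l=k}^h\rho^{2l-k-1}=h-k+1+O(\eta h).
\]
Since $c_{jj}h+\lambda h^2=O(\eta)$, the matrix $H_j$ is an irreducible Stieltjes matrix, and $f_j=H_j^{-1}e_1$ is positive with entries $(f_j)_k=h-k+1+O(\eta h)$.

If $x_j$ denotes the value of $x$ at core vertex $j$, the equations on chain $j$ are solved by the vector $\alpha x_jf_j$. The core equations then become
\[
\big(A_{RR}-\lambda I-\alpha^2\diag((f_j)_1)\big)x_R=\alpha b\one=\mu\one.
\]
We have $A_{RR}\one=\mu\one$, and the diagonal perturbation has norm $O(\lambda+\alpha^2h)=O(\eta\mu)$. So there is a solution with $x_j=1+O(\eta)$ for all $j$. Finally, we give the $j$th terminal the diagonal entry $\lambda+\sigma x_j\in(0,1)$. Its equation then holds, because $\alpha/b=\sigma$.

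The symmetric matrix $A$ has nonpositive off-diagonal entries and a positive eigenvector with eigenvalue $\lambda$. By the Perron--Frobenius theorem, $\lmin(A)=\lambda$. By \eqref{eq:par1}, all entries of $x$ are $O(1)$, its entries at the starts are $O(\alpha h)$, and
\begin{equation}\label{eq:x}
\|x\|_2^2=O(N),\qquad\alpha h^2/3\le\sum_{k=2}^hx_{(j,k)}\le\alpha h^2.
\end{equation}

\emph{Step 4: breakdown.}
Suppose that the run completes. Then
\begin{equation}\label{eq:pos}
0\le\|\Lh^Tx\|_2^2=\lambda\|x\|_2^2+x^TEx,
\end{equation}
and the first term on the right is $O(\eps N^2)$ by \eqref{eq:par2} and \eqref{eq:x}. Call a vertex $(j,k)$ with $k\ge2$ \emph{inner}. Apart from the entries in \eqref{eq:gain} and their transposes, the nonzeros of $E$ are of four kinds. We bound their contributions to $x^TEx$ using $|E|\le3\eps J$, \eqref{eq:par1}, and \eqref{eq:x}.
\begin{itemize}
\item Entries with neither index inner contribute $O(\eps N^2)$.
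\item Entries in the tridiagonal parts of the chains contribute $O(\eps\|x\|_2^2)=O(\eps N)$.
\item Entries between a start and an inner vertex of an earlier chain contribute $O(\eps N^2\alpha^2h^3)=O(\eps N^2)$.
\item Entries between a terminal and an inner vertex, for pairs that are not good, contribute $O(\eps\,\eta N^2\,b\alpha h^2)=O(\eps N^2\eta\mu h^2)=O(\eps N^2)$.
\end{itemize}
There are at least $N^2/2$ good pairs. By \eqref{eq:gain}, they contribute at most
\[
-2\cdot\frac{N^2}{2}\cdot\frac{us}{11}\cdot\frac{b\alpha h^2}{3}
=-\frac{us\,N^2\mu h^2}{33}\le-\frac{\eps N^2}{264\,\eta}.
\]
For a sufficiently small absolute constant $\eta$, this contradicts \eqref{eq:pos}.

The matrix $A$ has degree at most $10$, order $N(h+2)\le24\eta u/\eps$, and smallest eigenvalue $\lambda\ge\eta^2u/(2\sqrt t)$. Scaling and Lemma~\ref{lem:pad} complete the proof.
\end{proof}

\begin{remark}
By \eqref{eq:safe}, breakdown on a matrix of order $n$ requires $(n+1)\eps\ge\lmin(A)$. The order in Theorem~\ref{thm:exp} is thus within a factor $O(\sqrt t)$ of the least possible for that eigenvalue. We have not optimized $c_1$ and $t_1$, and we do not claim that the range $t_1\le t\le c_1/u^2$ is nonempty for rp16.
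\end{remark}

\section{A matching upper bound}\label{sec:upper}

\subsection{A comparison principle}

We start from the monotonicity argument of \cite{man80,mv77}, to which we add amplification factors and distance weights. Given a symmetric matrix $V\ge0$ and factors $g_{ik}\ge1$, consider the recurrence
\begin{equation}\label{eq:rec}
p_k^2=1-v_{kk}-\sum_{j<k}m_{kj}^2,\qquad
m_{ik}p_k=g_{ik}\Big(v_{ik}+\sum_{j<k}m_{ij}m_{kj}\Big)\quad(i>k).
\end{equation}

\begin{lemma}\label{lem:comp}
Suppose that \eqref{eq:rec} has a solution with all $p_k>0$. Let $\dist$ be a metric on the indices, let $z\ge1$, and let $V'\ge0$ satisfy $z^{\dist(i,k)}v'_{ik}\le v_{ik}$. Suppose that nonnegative numbers $p'_k$ and $m'_{ik}$ satisfy
\[
(p'_k)^2\ge1-v'_{kk}-\sum_{j<k}(m'_{kj})^2,\qquad
m'_{ik}p'_k\le g_{ik}\Big(v'_{ik}+\sum_{j<k}m'_{ij}m'_{kj}\Big)
\]
for $k\le k_0$ and $i>k$. Then $p'_k\ge p_k$ and $z^{\dist(i,k)}m'_{ik}\le m_{ik}$ for these indices.
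\end{lemma}

\begin{proof}
We use induction on $k$. The first conclusion follows from $m'_{kj}\le m_{kj}$. For the second, the triangle inequality gives $z^{\dist(i,k)}m'_{ij}m'_{kj}\le m_{ij}m_{kj}$.
\end{proof}

\subsection{Analysis}

AP-IC obeys both an absolute error bound, \eqref{eq:E}, and a relative bound on growth, Lemma~\ref{lem:round}(i). We use the first for pairs of indices that are close in the graph of $A$, since there are few of them, and the second for all other pairs. We then bound the errors on distant pairs by the difference of two triangular factors, which allows us to complete a square.

\begin{theorem}\label{thm:upper}
Let $A\in\mathcal{H}_\Delta$ and $\lambda=\lambda(A)$. Let $\delta,\omega\in(0,1)$, let $r\ge0$ be an integer, and put $\theta'=\theta/(1-(1-\delta)^{r+1})$. If
\begin{equation}\label{eq:cond}
\eps(2\Delta+2)^r\le\omega/2\qquad\text{and}\qquad
\lambda>(\theta')^2+2\theta'\sqrt{\delta+\omega}+\omega,
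\end{equation}
then AP-IC runs to completion. Moreover, $|\lh_{ik}|\le(1+\omega/2)^{-\dist(i,k)}$ for $i>k$, where $\dist$ is the distance in the graph of $A$, and $\|\Lh^{-1}\|_2$ is bounded in terms of $\lambda$, $\theta'$, $\delta$, and $\omega$ alone.
\end{theorem}

\begin{proof}
The algorithm treats the components of the graph independently, so we may assume that it is connected. Let $W=|I-A|$, so that $\|W\|_2=1-\lambda$. Call $(i,k)$ \emph{near} if $\dist(i,k)\le r$ and \emph{far} otherwise. Let $J_r$ be the $0$--$1$ matrix of near pairs, including the diagonal. Its row sums are at most $(\Delta+1)^r$. Set
\[
z=1+\omega/2,\qquad y=1-\delta,\qquad\delta'=\delta(1-\lambda),\qquad V=zW+\eps z^rJ_r.
\]
Take $g_{ik}=1$ for near pairs and $g_{ik}=1/(1-\theta)$ for far pairs. The conditions \eqref{eq:cond} imply
\begin{equation}\label{eq:VW}
\|V-yW\|_2\le\delta'+\omega,\qquad\sqrt{\lambda+\delta'}>\theta'+\sqrt{\delta'+\omega}.
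\end{equation}
We can therefore define $\gamma>0$ by $\gamma^2=(\sqrt{\lambda+\delta'}-\theta')^2-\delta'-\omega$.

\emph{Step 1: an a priori bound.}
Let $\mathcal{S}$ be the set of $s\in[0,1]$ for which \eqref{eq:rec}, with $sV$ in place of $V$, has a solution with all $p_k>\theta'$. Fix $s\in\mathcal{S}$, and let $\Lb$ be the lower triangular matrix with diagonal entries $p_k$ and off-diagonal entries $-m_{ik}$. The recurrence can be written as
\begin{equation}\label{eq:Lbar}
\Lb\,\Lb^T=I-sV-\theta(\Phi+\Phi^T),
\end{equation}
where $\Phi$ has entries $m_{ik}p_k$ at far pairs with $i>k$, and zeros elsewhere.

Let $K$ be the exact Cholesky factor of the Stieltjes matrix $I-syW$. Then $\sigma_{\min}(K)^2\ge1-y(1-\lambda)=\lambda+\delta'$. Apply Lemma~\ref{lem:comp} to the magnitudes of the entries of $K$, with $V'=syW$ and weight $1/y$ in place of $z$. This gives $K_{kk}\ge p_k$ and $|K_{ik}|\le y^{\dist(i,k)}m_{ik}$. Hence $K-\Lb\ge0$, and its entries at far pairs are at least $(1-y^{r+1})m_{ik}$. Since $p_k\le1$,
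\[
\theta\Phi\le\theta'(K-\Lb).
\]
Substitute this and $I-sV=KK^T-s(V-yW)$ into \eqref{eq:Lbar}. With $T=\Lb-\theta'I$, we obtain the entrywise inequality
\[
TT^T\ge(K-\theta'I)(K-\theta'I)^T-s(V-yW).
\]
By \eqref{eq:VW}, it follows that $\|T^Tx\|_2\ge\gamma\|x\|_2$ for every $x\ge0$.

The matrix $T$ is triangular with positive diagonal and nonpositive off-diagonal entries, so $T^{-T}\ge0$. The $2$-norm of a nonnegative matrix is attained at a nonnegative vector, whose image is also nonnegative. Therefore
\begin{equation}\label{eq:apriori}
\|T^{-1}\|_2\le1/\gamma,\qquad\text{and in particular}\qquad p_k\ge\theta'+\gamma\quad\text{for all }k.
\end{equation}

\emph{Step 2: continuation.}
The set $\mathcal{S}$ contains $0$, because $(\theta')^2<\lambda\le1$. It is open in $[0,1]$ by continuity. It is also closed: at a limit point, induction on $k$ and \eqref{eq:apriori} show that the $k$th radicand is a limit of numbers that are at least $(\theta'+\gamma)^2$. Hence $1\in\mathcal{S}$, and from now on $s=1$.

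\emph{Step 3: comparison with AP-IC.}
By \eqref{eq:E} for near pairs and Lemma~\ref{lem:round}(i) for far pairs, the numbers $p'_k=\lh_{kk}$ and $m'_{ik}=|\lh_{ik}|$ satisfy the hypotheses of Lemma~\ref{lem:comp}, with $V'=W+\eps J_r$, in all completed columns. If $k-1$ columns have been completed, the next radicand is therefore at least
\[
1-\sum_{j<k}m_{kj}^2=p_k^2+v_{kk}>\eps,
\]
and step $k$ succeeds. So the algorithm completes, and $z^{\dist(i,k)}|\lh_{ik}|\le m_{ik}\le1$, where the last inequality holds because $p_i^2>0$. Finally, $|\Lh^{-1}|\le\Lb^{-1}\le T^{-1}$, so $\|\Lh^{-1}\|_2\le1/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound in (a), let $d=\log(2\Delta+2)$ and take
\[
r=\lfloor t/(2d)\rfloor,\qquad\delta=1/(r+2),\qquad\omega=2ue^{-t/2}.
\]
The first condition in \eqref{eq:cond} holds. Also $(1-\delta)^{r+1}\le1/2$, so $\theta'\le2u$. Since $\delta+\omega\le3d/t$ and $\omega\le2u/\sqrt t$, the second condition holds whenever $\lambda>4u^2+9u\sqrt{d/t}$.

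For the lower bound in (a), suppose first that $t\le c_1/u^2$. Then $u^2\le\sqrt{c_1}\,u/\sqrt t$, and Theorem~\ref{thm:exp} gives the result. Otherwise $u/\sqrt t<u^2/\sqrt{c_1}$, and
\[
\eps/u^4=e^{-t}/u^3\le e^{-t}(t/c_1)^{3/2}\le10^{-6}
\]
if $t_0$ is large enough. As $\theta\ge2u/3$, Theorem~\ref{thm:band} applies with $q=1$ and $g=\theta/2$, and gives $\lambda_*\ge\theta^2/24\ge u^2/54$.

For the lower bound in (b), apply Theorem~\ref{thm:band} with $q=\lfloor(\Delta-2)/2\rfloor$, let $\eps\to0$, and then let $g\to\theta$. For the upper bound, fix $\lambda_0>\theta^2$. Choose $\delta$ and $\omega$ small, and then $r$ large, so that the second condition in \eqref{eq:cond} holds for all $\lambda\ge\lambda_0$. The first condition then holds for all sufficiently small $\eps$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} also controls the fill, because a retained entry has magnitude at least $\eps/2$. Fix $u$, $\Delta$, and $\lambda_0>\theta^2$. For small $\eps$ and $\lambda(A)\ge\lambda_0$, every nonzero of $\Lh$ joins indices at distance $O(\log(1/\eps))$ in the graph of $A$, uniformly in $n$. By contrast, in the proof of Theorem~\ref{thm:band} we may take $m$ arbitrarily large, and the stored entries then reach arbitrarily large distances.
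\end{remark}

\begin{remark}\label{rem:uniform}
Suppose instead that the pivots and all retained entries are rounded to nearest in one precision $\tau$, with any dropping rule for the off-diagonal entries. Each rounding changes a magnitude by a factor between $(1+\tau)^{-1}$ and $1+\tau$. The numbers $p'_k=\ell_{kk}$ and $m'_{ik}=(1+\tau)^2|\lh_{ik}|$ then satisfy the inequalities of Lemma~\ref{lem:comp} with $g_{ik}=z=1$ and $V=V'=(1+\tau)^4W$. The factorization therefore completes if $I-(1+\tau)^4W$ is positive definite, which holds when $\lambda(A)\ge4\tau$.
\end{remark}

\section{Rounding toward zero}\label{sec:rz}

Both lower bounds rely on roundings that increase the magnitude of an entry. If these are excluded, as is done for digital filters \cite{cmp76,jack79}, the classical argument of \cite{man80,mv77} applies again.

\begin{proposition}\label{prop:rz}
Modify AP-IC so that off-diagonal entries are rounded toward zero and pivots are not rounded. Then the algorithm completes on every symmetric H-matrix $A$ with unit diagonal, and $|E|\le2\eps J$. If $A$ is a Stieltjes matrix, the pattern of $\Lh$ is contained in that of the threshold IC factor $\Lt$ for the same $\eps$.
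\end{proposition}

\begin{proof}
Lemma~\ref{lem:comp} with $g_{ik}=z=1$ and $V=V'=|I-A|$ shows that each radicand is at least the corresponding one in the exact Cholesky factorization of the comparison matrix. Rounding toward zero has relative error at most $2\tau$, which gives the bound on $E$. For a Stieltjes matrix, induction on $k$ using \eqref{eq:sign} gives $\lh_{kk}\ge\widetilde\ell_{kk}$ and $|\lh_{ik}|\le|\widetilde\ell_{ik}|$. Indeed, the right-hand side of \eqref{eq:sign} is no larger for $\Lh$ than for $\Lt$, so an entry dropped from $\Lt$ is also dropped from $\Lh$.
\end{proof}

The reduced formats of \cite{lms26} are shortened versions of fp64 and fp32. Rounding toward zero from the parent format amounts to discarding the trailing bytes, so the modification is simple to implement.

\section{Conclusion}\label{sec:concl}

We have determined how far the assumption of completion can be removed from the analysis of AP-IC on sparse symmetric H-matrices with unit diagonal, when entries are rounded to nearest and the arithmetic is otherwise exact. For fixed $\Delta\ge11$ and small $\eps/u$, a guarantee that is independent of the dimension holds if and only if the lower bound assumed on $\lambda(A)$ exceeds a threshold of order $u^2+u/\sqrt{\log(u/\eps)}$. In the limit of small $\eps$ and large degree, the threshold is $(u/(1+2u))^2$. Rounding errors that satisfy the same entrywise bound as the dropping errors can also turn a sparse factor into a dense one. These are worst-case results for a given ordering, and they are consistent with the savings measured in \cite{lms26}. They suggest rounding toward zero, especially if formats shorter than 16 bits are added.

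Three questions remain. First, the dependence on the degree in Theorem~\ref{thm:main}(a) is known only up to the factor $\sqrt{\log\Delta}$. Second, our proof of the term $u/\sqrt t$ uses an expander, and the threshold may approach its limit faster on two- and three-dimensional meshes. Third, we have not analyzed stochastic rounding or the memory-limited variant of \cite{lms26}.

\end{document}
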